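# A Global Convergence Criterion for Nonlinear Conjugate Gradient Methods with Short Steps and Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence criterion for nonlinear conjugate gradient methods is proved for objectives that are bounded below and have a Lipschitz gradient on the initial level set. Suppose that the parameters are nonnegative and that every tail series $\sum_k\prod_j\beta_j^{-2}$ diverges, as it does under the Fletcher-Reeves bound. Then the Armijo condition alone implies that either $\liminf\|g_k\|=0$ or the path of the iterates has finite length. For prescribed positive $\beta_k$ and Wolfe constants $\sigma_k\in(0,1)$, convergence is guaranteed exactly when this series and $\sum(1-\sigma_k)$ both diverge. Negative parameters are covered under additional line search conditions. If the recursion is carried out in the dual space, the criterion holds in every 2-uniformly smooth Banach space. In $\ell_p$ norms with $1<p<2$, bounded iterates and a fixed one-sided Wolfe search, the Fletcher-Reeves bound ensures convergence for nonnegative parameters but not for negative ones.

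## 1. Introduction

Many engineering computations reduce to the unconstrained problem

$$\min f(x),\quad x\in X, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$. When $X$ is Euclidean, the nonlinear conjugate gradient (CG) method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

The step usually satisfies the Armijo condition

$$f(x_{k+1})\le f(x_k)+\delta\alpha_k\langle g_k,d_k\rangle,\qquad 0<\delta<1, \tag{3}$$

together with a curvature condition that excludes short steps. One such condition is

$$\sigma_k\langle g_k,d_k\rangle\le\langle g_{k+1},d_k\rangle\le0. \tag{4}$$

For $\sigma_k\equiv\sigma\in(0,1)$, conditions (3) and (4) form the modified Wolfe-Powell line search of Zhu, Yan, and Peng [1]. The classical Fletcher-Reeves (FR) parameter [2] is

$$\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2. \tag{5}$$

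Global convergence, in the sense that $\liminf\|g_k\|=0$, was proved for the FR method by Zoutendijk [3] with exact searches and by Al-Baali [4] with strong Wolfe searches. Gilbert and Nocedal [5] allowed $|\beta_k|\le\beta_k^{\rm FR}$, and Dai et al. [6] removed the need for sufficient descent. The criterion of [1, Theorem 4] gives convergence for $|\beta_k|\le\beta_k^{\rm FR}$ under (3) and (4), with fixed $\sigma$, a Lipschitz gradient, and a bounded level set.

The closest general result is due to Dai [7]. For descent directions and Wolfe steps, he showed that a condition of the form

$$\sum_{k>K}\ \prod_{j=K+1}^{k}\beta_j^{-2}=\infty\quad\text{for every }K\ge1\qquad(0^{-2}:=\infty) \tag{6}$$

is sufficient and, in a certain sense, necessary. Recently, Lucambio Pérez and Prudente [8] treated $0\le\beta_k\le\beta_k^{\rm FR}$ in vector optimization without bounded level sets. These analyses, like those for Armijo-type backtracking [9], rest on a lower bound for the step and an inequality of Zoutendijk type.

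They also use an inner product. In a reflexive Banach space the gradient belongs to $X^*$, and we replace the direction in (2) by

$$m_1=g_1,\qquad m_k=g_k+\beta_km_{k-1},\qquad -d_k\in J(m_k). \tag{7}$$

Here $J(m)=\{z\in X:\|z\|=\|m\|,\ \langle m,z\rangle=\|m\|^2\}$, and elements of $X^*$ are always measured in the dual norm. In a Hilbert space, (7) gives exactly (2). Combining gradients in the dual space is a known idea. It appears in a CG-like method for linear equations [10] and in non-Euclidean momentum methods [11]; see also the subspace method in [12]. We know of no published convergence theorem for (7) with the full FR parameter on nonconvex functions outside Hilbert space.

We strengthen the criteria of [1, 7] in two ways, under Assumption 1 below.

First, we remove the lower bound on the step, so that Zoutendijk's inequality is no longer available. For $\beta_k\ge0$ satisfying (6), sufficient decrease alone implies that the method can fail only along a path of finite length. Either $\sum\alpha_k=\infty$, or (4) with $\sigma_k\le1$ and $\sum(1-\sigma_k)=\infty$, then gives convergence. The latter condition is sharp. For descent methods with $|\beta_k|\le\beta_k^{\rm FR}$, it is still the exact condition when $\sigma_k\in(0,1)$ is monotone. To our knowledge, these results are new even in Euclidean space.

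Second, these convergence results hold in $L^p$ for $2\le p<\infty$. For $1<p<2$, a different argument covers $0\le\beta_k\le\beta_k^{\rm FR}$ with fixed $\sigma$ and bounded iterates.

Section 2 proves the general criterion. Section 3 treats FR-type formulas and states an algorithm. Section 4 gives examples of sharpness, Section 5 an application, and Section 6 the conclusions.

## 2. A Criterion for Global Convergence with Short Steps

Throughout, $X$ is a real reflexive Banach space, $d_k$ is given by (7), and $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\ge0$. We suppose that $g_k\neq0$ for all $k$, since otherwise a stationary point has been found.

**Assumption 1.** The function $f\in C^1(X)$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega=\{x:f(x)\le f(x_1)\}$, where $L>0$.

We use two properties of a norm, each with a constant $\kappa>0$ and for all $u,v\in X^*$, $z\in J(u)$, $z'\in J(v)$:

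$$\|u+v\|^2\ge\|u\|^2+2\langle v,z\rangle+\kappa\|v\|^2, \tag{S}$$

$$\langle u-v,z-z'\rangle\ge\kappa\|z-z'\|^2. \tag{C}$$

They express 2-uniform smoothness and 2-uniform convexity of $X$, respectively. Hilbert spaces have both with $\kappa=1$.

In $L^q$ and the Schatten $q$-class with $1<q\le2$, one has $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(q-1)\|y\|^2$ [13]. That is, $\frac12\|\cdot\|^2$ is strongly convex with modulus $q-1$. Hence $L^p$, $\ell_p$, and the Schatten $p$-class satisfy (S) for $2\le p<\infty$ and (C) for $1<p\le2$.

We do not assume that $d_k$ is a descent direction. We require only

$$f(x_{k+1})\le f(x_k)+\delta\alpha_k\min\{\langle g_k,d_k\rangle,0\}. \tag{8}$$

This is (3) when $\langle g_k,d_k\rangle\le0$, and it always admits $\alpha_k=0$. A curvature condition is imposed only before a negative parameter: for some fixed $\sigma\in(0,1)$,

$$\beta_{k+1}<0\ \Longrightarrow\ \langle g_{k+1},d_k\rangle\ge\sigma\langle g_k,d_k\rangle. \tag{9}$$

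Put $M_k=\|m_k\|=\|d_k\|$ and $e_k=-d_k/M_k$, with $e_k=0$ if $M_k=0$. Write $t^+=\max\{t,0\}$ and

$$s_k=\alpha_kM_k,\qquad a_k=\langle g_k,e_k\rangle,\qquad b_k=\langle g_{k+1},e_k\rangle.$$

Thus $x_{k+1}=x_k-s_ke_k$. The numbers $a_k$ and $b_k$ are the downhill slopes at the two ends of the step, and (4) reads $0\le b_k\le\sigma_ka_k$.

**Lemma 2.** *Let Assumption 1 and (8) hold. Then $G:=\sup_k\|g_k\|$ is finite, and*

$$\sum_ka_k^+s_k<\infty,\qquad |a_k-b_k|\le Ls_k,\qquad (a_k^+)^2-(b_k^+)^2\le2La_k^+s_k. \tag{10}$$

*If $\beta_k\ge0$, then*

$$b_{k-1}\le M_k-\beta_kM_{k-1}\le a_k. \tag{11}$$

*If (S) holds, then for either sign of $\beta_k$,*

$$M_k^2-2M_ka_k+\kappa\|g_k\|^2\le\beta_k^2M_{k-1}^2, \tag{12}$$

$$M_ka_k\ge\beta_kM_{k-1}b_{k-1}+\kappa\|g_k\|^2. \tag{13}$$

*Proof.* By (8), all iterates lie in $\Omega$. For $x\in\Omega$, take a unit vector $e$ with $\langle g(x),e\rangle=\|g(x)\|$. While $x-te\in\Omega$, the derivative of $f(x-te)$ is at most $-\|g(x)\|+Lt$. The ray therefore cannot leave $\Omega$ before $t=\|g(x)\|/L$. Integration gives $\|g(x)\|^2\le2L(f(x_1)-\inf f)$.

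Summing (8) proves the first part of (10), and Lipschitz continuity proves the second. The third follows from $t^2-r^2\le2t(t-r)$.

For (11), use $M_k\ge\langle m_k,e_{k-1}\rangle=b_{k-1}+\beta_kM_{k-1}$ and $M_k=\langle m_k,e_k\rangle\le a_k+\beta_kM_{k-1}$.

Inequality (12) is (S) with $u=m_k$ and $v=-g_k$. Taking instead $u=\beta_km_{k-1}$, $z=\beta_kM_{k-1}e_{k-1}$, and $v=g_k$ gives

$$M_k^2\ge\beta_k^2M_{k-1}^2+2\beta_kM_{k-1}b_{k-1}+\kappa\|g_k\|^2.$$

Together with (12), this yields (13). □

The next lemma takes the place of Zoutendijk's condition. It shows that the slopes are nondecreasing up to summable errors.

**Lemma 3.** *Let Assumption 1, (8), and (9) hold. Set $c_k=b_k^+$ if $\beta_{k+1}\ge0$, and $c_k=0$ otherwise. Then $a_k^+$ converges, and the numbers $\Delta_k=(a_k^+)^2-c_{k-1}^2$ are nonnegative and summable.*

*Proof.* Nonnegativity follows from (11). With $C=2L/(1-\sigma)$, we have

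$$(a_k^+)^2-c_k^2\le Ca_k^+s_k.$$

For $\beta_{k+1}\ge0$ this follows from (10). For $\beta_{k+1}<0$ it follows from $(1-\sigma)a_k\le a_k-b_k\le Ls_k$.

Hence $V_k=(a_k^+)^2+C\sum_{i<k}a_i^+s_i$ satisfies $V_k-V_{k-1}\ge\Delta_k\ge0$. By Lemma 2, $V_k$ is bounded and the sum in its definition converges. Both assertions follow. □

**Theorem 4.** *Let $X$ satisfy (S), and let Assumption 1, (6), (8), and (9) hold. Then either $\liminf\|g_k\|=0$, or $a_k$ has a positive limit and, for some $K$,*

$$\sum_k\|x_{k+1}-x_k\|<\infty,\qquad\sum_k\alpha_k<\infty,\qquad\sum_{k\ge K}\left|1-\frac{\langle g_{k+1},d_k\rangle}{\langle g_k,d_k\rangle}\right|<\infty. \tag{14}$$

*Condition (6) is automatic if $|\beta_k|\le\beta_k^{\rm FR}$ for all $k$. Condition (9) is automatic if $\beta_k\ge0$ for all $k$.*

*Proof.* Under the FR bound, each term in (6) is at least $\|g_K\|^4/G^4$, so (6) holds.

Now suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and let $a=\lim a_k^+$. We first rule out $a=0$.

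If $a=0$, put $\theta_k=8\Delta_k/(\kappa\varepsilon^2)$. Choose $K$ such that $(a_k^+)^2\le3\kappa\varepsilon^2/4$ and $\theta_k\le1/2$ for $k>K$. We claim that

$$(1-\theta_k)M_k^2+\tfrac12\kappa\varepsilon^2\le\beta_k^2M_{k-1}^2,\qquad k>K. \tag{15}$$

If $M_ka_k\le\kappa\varepsilon^2/4$, this follows from (12). Otherwise $a_k>0$, and

$$M_k(a_k-c_{k-1})\ge\kappa\varepsilon^2/4. \tag{16}$$

Indeed, (16) is immediate when $c_{k-1}=0$. When $c_{k-1}>0$, we have $\beta_k\ge0$ and $c_{k-1}=b_{k-1}$, so (13) and (11) give

$$M_k(a_k-b_{k-1})\ge\kappa\varepsilon^2-b_{k-1}(M_k-\beta_kM_{k-1})\ge\kappa\varepsilon^2-a_k^2\ge\kappa\varepsilon^2/4.$$

Since $\Delta_k\ge a_k(a_k-c_{k-1})$, inequality (16) implies $2M_ka_k\le\theta_kM_k^2$. Substitution in (12) proves (15).

By (15), $\beta_k\ne0$ for $k>K$. We absorb the summable errors into a convergent product, a standard device also used in [8]. Let

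$$P_k=\prod_{j=K+1}^k\beta_j^2,\qquad Q_k=\prod_{j=K+1}^k(1-\theta_j).$$

Lemma 3 gives $\inf Q_k>0$. Multiplying (15) by $Q_{k-1}/P_k$, we obtain

$$\frac{Q_kM_k^2}{P_k}+\frac{\kappa\varepsilon^2Q_{k-1}}{2P_k}\le\frac{Q_{k-1}M_{k-1}^2}{P_{k-1}}.$$

Thus $\sum_{k>K}1/P_k<\infty$, contrary to (6).

Therefore $a>0$. By (10), $\sum s_k<\infty$, and $|1-b_k/a_k|\le Ls_k/a_k$ for large $k$. This proves the first and third parts of (14).

It also shows that $b_k\to a$, so (9) forces $\beta_k\ge0$ for large $k$. Then (13) and $a_k\le\|g_k\|$ give $M_k\ge\kappa\varepsilon$ for large $k$. Hence $\alpha_k\le s_k/(\kappa\varepsilon)$, which completes the proof. □

**Corollary 5.** *Under the hypotheses of Theorem 4, each of the following implies $\liminf\|g_k\|=0$:*

*(a) $\sum\alpha_k=\infty$;*

*(b) $\langle g_{k+1},d_k\rangle\ge\sigma_k\langle g_k,d_k\rangle$ for all $k$ in a set $I$, where $\sigma_k\le1$ and $\sum_{k\in I}(1-\sigma_k)=\infty$.*

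*Proof.* Each condition is incompatible with (14). □

For Euclidean $X$, $I=\mathbb N$, and constant $\sigma_k$, part (b) contains [1, Theorem 4] and the sufficiency of (6) under Wolfe searches. For nonnegative parameters it also permits $\sigma_k=1-1/(k+1)$, or a Wolfe step on an arbitrarily sparse infinite set of iterations.

## 3. Global Convergence of FR-Type Formulas and an Algorithm

In this section $|\beta_k|\le\beta_k^{\rm FR}$. Put $\tau_k=\beta_k/\beta_k^{\rm FR}$, $w_k=m_k/\|g_k\|^2$, and $R_k=\|w_k\|$. Then

$$w_k=\tau_kw_{k-1}+g_k/\|g_k\|^2,\qquad|\tau_k|\le1,\qquad R_ke_k\in J(w_k). \tag{17}$$

### 3.1. Parameters of Either Sign

We now allow $\sigma_k\to1$ without imposing (9). The proof follows the distance from $w_k$ to the line spanned by $g_k$. In the Euclidean case, this component of the direction underlies Powell's analysis of jamming [14].

**Theorem 6.** *Let $X$ be uniformly convex and satisfy (S), as do Hilbert spaces and $L^p$ for $2\le p<\infty$. Let Assumption 1 hold, with $|\beta_k|\le\beta_k^{\rm FR}$ and $\langle g_k,d_k\rangle\le0$ for all $k$. Suppose that the steps satisfy (3) and (4), where $\sigma_k\in[0,1]$ and*

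$$\sum_k\min\{1-\sigma_k,\,1-\sigma_{k+1}\}=\infty. \tag{18}$$

*Then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and put $\gamma=\kappa\varepsilon/4$. Note that $0\le b_k\le a_k$.

*Step 1: growth while the slope is small.* Let $H_k=\min_\lambda\|w_k-\lambda g_k\|$, attained at $\lambda_k$. By (S),

$$R_k^2\ge H_k^2\ge R_k^2-2\lambda_kR_ka_k+\kappa\lambda_k^2\|g_k\|^2,$$

so $|\lambda_k|\le2R_ka_k/(\kappa\|g_k\|^2)$. If $a_k\le\gamma$, then $R_k\le H_k+|\lambda_k|\|g_k\|\le H_k+R_k/2$, whence $R_k\le2H_k$. In that case (17) gives

$$H_{k+1}\le\|w_k-\lambda_kg_{k+1}\|\le H_k+|\lambda_k|Ls_k\le H_k\Big(1+\frac{4La_ks_k}{\kappa\varepsilon^2}\Big).$$

Since $\sum a_ks_k<\infty$, there is a constant $B$ such that

$$a_l,\dots,a_k\le\gamma\ \Longrightarrow\ R_k\le BR_l. \tag{19}$$

*Step 2: a uniform bound.* Choose $K$ with $2L\sum_{j\ge K}a_js_j\le3\gamma^2/4$. We show that $R_k$ is bounded on the set of $k\ge K$ with $a_k\le\gamma/2$.

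Take such a $k$. If $a_K,\dots,a_k\le\gamma$, then $R_k\le BR_K$. Otherwise, let $i$ be the last index in $[K,k)$ with $a_i>\gamma$. Whenever $i<l\le k$ and $\tau_{i+1},\dots,\tau_{l-1}\ge0$, inequalities (10) and (11) give

$$b_{l-1}^2\ge a_i^2-2L\sum_{j=i}^{l-1}a_js_j>\gamma^2/4.$$

If all of $\tau_{i+1},\dots,\tau_k$ were nonnegative, we would obtain $a_k\ge b_{k-1}>\gamma/2$. Hence there is a first $l\in(i,k]$ with $\tau_l<0$, and $b_{l-1}>\gamma/2$. It follows that

$$\|e_l+e_{l-1}\|\ge(a_l+b_{l-1})/G>\gamma/(2G).$$

Uniform convexity gives $\|e_l-e_{l-1}\|\le2-\vartheta$, where $\vartheta>0$ depends only on $X$ and $\gamma/G$. By (17),

$$\langle w_l,-e_{l-1}\rangle\ge|\tau_l|R_{l-1}-1/\varepsilon\ge R_l-2/\varepsilon.$$

Therefore $(2-\vartheta)R_l\ge\langle w_l,e_l-e_{l-1}\rangle\ge2R_l-2/\varepsilon$. Thus $R_l\le2/(\vartheta\varepsilon)$, and (19) bounds $R_k$. Denote the resulting uniform bound by $B'$.

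*Step 3: conclusion.* If $k\ge K$ and $a_k\le\gamma/2$, then $R_{k+1}\le B'+1/\varepsilon$. Dividing (13) at index $k+1$ by $\|g_{k+1}\|^2$ gives

$$\kappa\le R_ka_k+R_{k+1}a_{k+1}\le(B'+1/\varepsilon)(a_k+a_{k+1}).$$

Consequently $\inf_{k\ge K}(a_k+a_{k+1})>0$. On the other hand, (4) and (10) give $\sum(1-\sigma_k)a_k^2\le L\sum a_ks_k<\infty$. These two facts contradict (18). □

### 3.2. Two-Uniformly Convex Norms

Property (S) fails in $\ell_p$ for $1<p<2$. Here we use instead the fact that a long path in a bounded set must turn.

**Theorem 7.** *Let $X$ satisfy (C), let Assumption 1 hold, and let $0\le\beta_k\le\beta_k^{\rm FR}$. Suppose that the steps satisfy (3) and (4) with $\sigma_k\equiv\sigma\in(0,1)$, and that the iterates are bounded. Then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and let $D>0$ bound the diameter of the iterates. By (4) and the algebraic inequality (11), $a_k\ge b_{k-1}\ge0$, so (8) holds. Since $(1-\sigma)a_k\le Ls_k$, we have

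$$\sum a_k^2<\infty. \tag{20}$$

Inequality (11) also gives

$$0\le R_k-\tau_kR_{k-1}\le a_k/\varepsilon^2. \tag{21}$$

Together with $R_k\ge1/G-\tau_kR_{k-1}$, this shows that $R_k\ge1/(2G)$.

*Step 1: turning.* By (C) and $b_{k-1}\ge0$,

$$\kappa\|R_ke_k-\tau_kR_{k-1}e_{k-1}\|^2\le R_ka_k/\varepsilon^2.$$

For unit vectors $e,e'$ and $r,r'\ge0$, the triangle inequality gives $r\|e-e'\|\le2\|re-r'e'\|$. Hence

$$\|e_k-e_{k-1}\|^2\le\frac{4a_k}{\kappa\varepsilon^2R_k}. \tag{22}$$

*Step 2: length.* Put $\ell=\varepsilon/(8L)$. We claim that, for all large $i$ and every integer $n\ge8G^2R_i/\varepsilon$,

$$s_i+\dots+s_{i+n-1}\ge\ell. \tag{23}$$

Let $T_l=\prod_{j=i+l+1}^{i+n}\tau_j$, so that $0\le T_0\le\dots\le T_n=1$. Then

$$w_{i+n}=T_0w_i+\sum_{l=1}^n\frac{T_l\,g_{i+l}}{\|g_{i+l}\|^2},\qquad Z:=\sum_{l=1}^n\frac{T_l}{\|g_{i+l}\|^2}\ge\frac{nT_0}{G^2},\qquad Z>0.$$

If (23) fails, then $w_{i+n}/Z=g_{i+n}+\zeta$ with $\|\zeta\|\le L\ell+G^2R_i/n\le\varepsilon/4$. Thus $a_{i+n}\ge\|g_{i+n}+\zeta\|-\|\zeta\|\ge\varepsilon/2$. By (20), this is impossible for large $i$.

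*Step 3: a block estimate.* Let $j$ be large, with $R_k\ge R_j/2$ for all $k\ge j$. Set

$$n=\lceil16G^2R_j/\varepsilon\rceil,\qquad N=N(j)=n\lceil2D/\ell\rceil.$$

Since $R_j\ge1/(2G)$, we have $N\le C_1R_j$ with $C_1$ independent of $j$. By (21) and $a_k\to0$, we have $R_k\le2R_j$ for $j\le k\le j+N$. Applying (23) to consecutive blocks of length $n$ gives

$$\Lambda:=\sum_{k=j}^{j+N-1}s_k\ge2D.$$

As $\|\sum_{k=j}^{j+N-1}s_ke_k\|\le D\le\Lambda/2$, some $e_k$ in this range satisfies $\|e_k-e_j\|\ge1/2$.

Put $E=\sum_{k=j+1}^{j+N}a_k$. By (22) and the Cauchy-Schwarz inequality,

$$\frac14\le\Big(\sum_{k=j+1}^{j+N}\|e_k-e_{k-1}\|\Big)^2\le\frac{8C_1E}{\kappa\varepsilon^2}.$$

Also $E\ge\varepsilon^2(R_{j+N}-R_j)$ by (21). Therefore, for some $c>0$ independent of $j$,

$$\sum_{k=j+1}^{j+N}a_k^2\ge\frac{E^2}{N}\ge c\,\frac{\max\{1,\,R_{j+N}-R_j\}}{R_j}. \tag{24}$$

*Step 4: summation.* Suppose first that $R=\liminf R_k$ is finite. Since $R>0$, there are arbitrarily large $j$ with $R_j\le4R/3$ and $R_k\ge2R/3$ for all $k\ge j$. Then (24) contradicts (20).

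Hence $R_k\to\infty$. Choose a large $j_1$ with $R_{j_1}=\min_{k\ge j_1}R_k$. Given $j_l$, let $j_{l+1}$ minimize $R_k$ over $k\ge j_l+N(j_l)$. Then (24) applies at every $j_l$, the blocks are disjoint, and $R_{j_{l+1}}\le R_{j_l+N(j_l)}$. Thus

$$\sum_ka_k^2\ge c\sum_l\frac{R_{j_{l+1}}-R_{j_l}}{R_{j_l}}\ge c\sum_l\log\frac{R_{j_{l+1}}}{R_{j_l}}=\infty,$$

again contradicting (20). □

### 3.3. The Three-Parameter Formula

In Euclidean space, Zhu, Yan, and Peng [1] proposed

$$\beta_k=\frac{\big(\min\{(1-\lambda_k)\|g_k\|^2,\ \lambda_kg_k^T(g_{k-1}-d_{k-1})\}\big)^+}{(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kg_k^Td_{k-1}-(1-\lambda_k+\mu_k+\omega_k)g_{k-1}^Td_{k-1}}. \tag{25}$$

We set $\beta_k=0$ when the numerator vanishes. Their Theorem 7 requires $\lambda_k>1/2$, $\lambda_k\ge\mu_k+\omega_k$, a fixed $\sigma$, and a bounded level set. All four restrictions can be dropped.

**Corollary 8.** *Let $X$ be Euclidean and let Assumption 1 hold. Use (25) with any $\lambda_k,\mu_k,\omega_k\in[0,1]$. If the steps satisfy (3) and (4), with $\sigma_k\in[0,1]$ and $\sum(1-\sigma_k)=\infty$, then $\liminf\|g_k\|=0$.*

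*Proof.* Suppose that $-g_{k-1}^Td_{k-1}\ge\|g_{k-1}\|^2$, which is true for $k=2$. By (4), $g_k^Td_{k-1}\ge g_{k-1}^Td_{k-1}$. The denominator of (25) is therefore at least

$$(2-\lambda_k-\mu_k)\|g_{k-1}\|^2\ge(1-\lambda_k)\|g_{k-1}\|^2.$$

Hence $0\le\beta_k\le\beta_k^{\rm FR}$, and $-g_k^Td_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge\|g_k\|^2$. Induction and Corollary 5(b) finish the proof. □

### 3.4. An Algorithm without a Curvature Test

*Step 0.* Choose $x_1$, constants $\delta,\rho\in(0,1)$, and trial steps $\bar\alpha_k>0$ with $\sum\bar\alpha_k=\infty$. Set $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$ by (7), with any $\beta_k\in[0,\beta_k^{\rm FR}]$ when $k\ge2$.

*Step 2.* If $\langle g_k,d_k\rangle\ge0$, set $\alpha_k=0$. Otherwise let $\alpha_k$ be the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies (3).

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

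Under (S) and Assumption 1, this algorithm stops or satisfies $\liminf\|g_k\|=0$. Otherwise, Theorem 4 shows that $x_k$ converges, $s_k\to0$, and $a_k\to a>0$. By continuity of $g$ at the limit, every trial displacement below some fixed length is accepted for large $k$. A rejected displacement of length $s_k/\rho$ is then impossible for large $k$. So $\alpha_k=\bar\alpha_k$ eventually, contrary to (14).

## 4. Examples and Sharpness Results

In this section $0<\delta\le1/2$, and points of the plane are written $x=(\xi,y)$.

**Theorem 9.** *Prescribe sequences $\beta_k>0$ and $\sigma_k\in(0,1)$. The following are equivalent:*

*(i) in every space with (S), every run satisfying Assumption 1, (3), and (4) terminates or has $\liminf\|g_k\|=0$;*

*(ii) the same holds for the single function $f=\xi^2/2+y^2$ in the Euclidean plane;*

*(iii) $\sum_{k\ge2}\prod_{j=2}^k\beta_j^{-2}=\infty$ and $\sum_k(1-\sigma_k)=\infty$.*

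*Proof.* By (4) and (11), $a_k\ge0$, so (3) is (8). Corollary 5 shows that (iii) implies (i), and (i) clearly implies (ii). It remains to construct a failing run when either series converges.

*The second series converges.* Start at $x_1=(1,0)$ and take $x_{k+1}=\sigma_kx_k$. Every $d_k$ is a negative multiple of $(1,0)$, so these are steps of (2). They satisfy (3) and (4), and $\|g_k\|\to\prod\sigma_k>0$.

*The first series converges.* Necessity of this type goes back to [7]; we give a direct construction. Start at $x_1=(1,1)$. We maintain the conditions

$$\det(x_k,d_k)\ne0,\qquad0<-g_k^Td_k\le2\|g_k\|^2, \tag{26}$$

which hold for $k=1$.

The search line misses the origin, so the gradient at its exact minimizer is nonzero. Every step shorter than the exact one and sufficiently close to it therefore satisfies (3), (4), and $-\beta_{k+1}g_{k+1}^Td_k\le\|g_{k+1}\|^2$. This gives the second part of (26) at $k+1$. Moreover,

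$$\det(x_{k+1},d_{k+1})=-\xi_{k+1}y_{k+1}+\beta_{k+1}\det(x_k,d_k).$$

The polynomial $\xi y$ is nonconstant on every line that misses the origin. We can thus choose such a step with nonzero determinant.

By (4), $\|d_{k+1}\|\ge\beta_{k+1}\|d_k\|$, so $\sum\|d_k\|^{-2}<\infty$. Write $f_k=f(x_k)>0$. From (26) and $\|g_k\|^2\le4f_k$,

$$f_k-f_{k+1}\le\frac{(g_k^Td_k)^2}{2\|d_k\|^2}\le\frac{32f_1}{\|d_k\|^2}\,f_k.$$

Hence $\lim f_k>0$. Since $\|g_k\|^2\ge2f_k$, the run fails. □

The first of these constructions works for any nonnegative parameters, including $\beta_k^{\rm FR}$. For monotone $\sigma_k\in(0,1)$, condition (18) is equivalent to $\sum(1-\sigma_k)=\infty$. In that case it is therefore necessary as well as sufficient in Theorem 6.

The next example shows that (S) cannot be omitted from Theorems 4 and 6, and that nonnegativity cannot be omitted from Theorem 7.

**Proposition 10.** *Give $\mathbb R^2$ the $\ell_p$ norm, $1<p<2$. There are a function with bounded level sets and locally Lipschitz gradient, and a run of (7) with descent directions and $|\beta_k|\le\beta_k^{\rm FR}$, such that every step is exact and satisfies (3) and (4), but $\|g_k\|\to1$.*

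*Proof.* Let $q=p/(p-1)>2$ and $F=\xi^2/2+y$. Start at $x_1=(1,0)$ and write $h_k=\nabla F(x_k)=(\xi_k,1)$. Define

$$w_1=h_1,\qquad w_2=h_2-w_1/2,\qquad w_k=h_k-w_{k-1}\quad(k\ge3).$$

Let $x_{k+1}$ minimize $F$ on the line through $x_k$ with direction $J(w_k)$. If $w_k=(W_k,v_k)$ with $W_k\neq0$ and $v_k>0$, this gives

$$\xi_{k+1}=-\operatorname{sgn}(W_k)\,(v_k/|W_k|)^{q-1}.$$

Thus $\xi_2=-1$ and $w_2=(-3/2,1/2)$. By induction, for $k\ge2$,

$$v_k=\tfrac12,\qquad|\xi_{k+1}|=(2|W_k|)^{1-q},\qquad|W_{k+1}|=|W_k|+|\xi_{k+1}|.$$

The numbers $\xi_k$ and $W_k$ have the same alternating sign. In particular, $-J(w_k)$ is a descent direction, and $|\xi_k|\le1$ is nonincreasing.

Convexity gives $|W_{k+1}|^q\ge|W_k|^q+q2^{1-q}$ for $k\ge2$. Hence $|\xi_k|=O(k^{-(q-1)/q})$, and $\sum\xi_k^2<\infty$ because $q>2$. With $F_k=F(x_k)$, exact minimization gives

$$F_k-F_{k+1}=\tfrac12(|\xi_k|+|\xi_{k+1}|)^2.$$

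So $F_k$ decreases to a finite limit $F_\infty$, and $y_k$ is bounded.

The numbers $\gamma_k=(1+|\xi_k|^q)^{-2/q}\in[1/2,1]$ are nondecreasing and tend to $1$. They satisfy

$$0\le\gamma_{k+1}-\gamma_k\le1-\gamma_k\le\xi_k^2\le2(F_k-F_{k+1}).$$

Let $\psi'$ interpolate the values $\psi'(F_k)=\gamma_k$ linearly, with value $\gamma_1$ above $F_1$ and value $1$ on $(-\infty,F_\infty]$. Then $\psi'$ is 2-Lipschitz and at least $1/2$. Take a primitive $\psi$, choose $y_0<\inf y_k$, and set

$$f=\psi\big(F+((y_0-y)^+)^2\big).$$

This function has bounded level sets and a locally Lipschitz gradient.

At the iterates, $g_k=\gamma_kh_k$, so $g_k/\|g_k\|_q^2=h_k$. By (17), the sequence is a run of (7) with $\beta_2=-\beta_2^{\rm FR}/2$ and $\beta_k=-\beta_k^{\rm FR}$ for $k\ge3$. The steps remain exact, so (4) holds. Finally,

$$f(x_k)-f(x_{k+1})\ge\gamma_k(F_k-F_{k+1})=-\tfrac12\alpha_k\langle g_k,d_k\rangle,$$

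which gives (3), while $\|g_k\|_q=\gamma_k^{1/2}\to1$. □

## 5. An Engineering Application

A two-phase material $u$ on a bounded domain $U$ can be reconstructed from measurements $z$ by minimizing

$$f(u)=\frac14\int_U(u^2-1)^2\,dx+\frac12\|Au-z\|^2,$$

where $A$ is a bounded linear operator from $L^4(U)$ into a Hilbert space. This functional is generally nonconvex. Its first term is not finite on all of $L^2(U)$, so the usual theory in $L^2$ does not apply.

On $X=L^4(U)$, the level sets are bounded. By Hölder's inequality, the gradient

$$g(u)=u^3-u+A^*(Au-z)\in L^{4/3}(U)$$

is Lipschitz on bounded sets. Thus Assumption 1 holds, and (S) holds with $\kappa=1/3$. The direction (7) is explicit:

$$d_k=-\|m_k\|_{4/3}^{2/3}\,m_k^{1/3},$$

with the real cube root taken pointwise. From any starting point, the algorithm of Section 3.4 therefore stops at a stationary point or gives $\liminf\|g_k\|_{4/3}=0$.

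## 6. Conclusion

Under Assumption 1 in a 2-uniformly smooth space, a CG method with sufficient decrease and nonnegative parameters satisfying (6) can fail only along a path of finite length. For prescribed positive parameters and the search (3) and (4), this gives a necessary and sufficient criterion made of two independent series.

For the $\ell_p$ norms with $1<p<\infty$, the criterion of [1] holds for the dual recursion (7) in full exactly when $p\ge2$. Its nonnegative part holds for every such $p$. We have not determined the exact condition on nonmonotone $\sigma_k$ when negative parameters are allowed, nor whether $\sigma_k$ may tend to $1$ in Theorem 7.
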